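\documentclass[11pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\kl}{\textnormal{KL}}
\newcommand{\dd}{\mathrm d}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\FF{\mathbb{F}}
\def\XX{\mathbb{X}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}

\begin{document}

\begin{center}
{\bf\LARGE On The Structure Of Inconsistent Priors:\\[3pt] Barron's Mechanism Is Necessary}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bariletto and Walker showed that, under KL support and an a posteriori bound on the normalized likelihood ratio, Hellinger inconsistency forces one level set of the likelihood ratio to have a prescribed exponential prior mass infinitely often. We remove the bound and obtain this identity on a set of sample sizes of upper density one, at a possibly infinite level with a sharp lower bound. We then prove a much stronger necessary condition. Every inconsistent prior with KL support gives subexponentially small mass to sets of densities that are far from the truth, average to the truth, and take asymptotically independent values at the observations, as in Barron's counterexample. In the models considered by Bariletto and Walker, the prior must therefore shatter a fixed fraction of the sample. For bounded log-density ratios, the condition extends the identity from one level to all levels. It is then also sufficient for inconsistency, up to a bounded reweighting of the prior, provided there is no atom at the truth. We also answer a question of the same authors by exhibiting an analytic, decreasing prior on their one-parameter cosine model whose posterior is inconsistent.
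\end{abstract}

\section{Introduction}

A prior that charges every Kullback--Leibler (KL) neighborhood of the true density has a weakly consistent posterior \citep{schwartz}. Hellinger consistency follows from additional entropy or summability assumptions \citep{bsw,ggr,walker}, and an example of \citet{barron} shows that KL support alone does not suffice. In that example, part of the prior sits on step functions whose high and low cells are chosen at random. This article shows that such random behavior at the data points is present in every counterexample.

Our starting point is the necessary condition of \citet{bw}. Write $R_n(f)$ for the likelihood ratio of $f$ against the true density $f_\star$, and $\ell_n=n^{-1}\ln R_n$. A model is \emph{$\beta$-bounded}, for a finite $\beta$, if the posterior mass of $\{\ell_n>\beta\}$ vanishes almost surely. Their Theorems 3 and 4 together say that, in a $\beta$-bounded model with KL support, Hellinger inconsistency produces a level $\gamma\in(0,\beta]$ at which the prior $\Pi$ satisfies, for every $\chi>0$,
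\begin{equation}\label{eq:bw}
 \big|-n^{-1}\ln\Pi(|\ell_n-\gamma|\le\chi)-\gamma\big|\le2\chi
 \quad\text{infinitely often, with positive probability.}
\end{equation}
A revised version of their paper upgrades the probability to one by the Hewitt--Savage law. The result concerns one level along an unspecified subsequence, excludes unbounded models, and has no converse.

We strengthen it in three ways.
\begin{enumerate}
\item Theorem~\ref{thm:level} assumes only KL support. It proves the identity for level sets of $\ln R_n$ of width one, among densities far from $f_\star$, on a set of sample sizes of upper density one. Inconsistency at distance $\varepsilon$ gives $\gamma\ge-2\ln(1-\varepsilon^2/2)$. This bound is attained, the value $\gamma=\infty$ must be allowed, and upper density cannot be replaced by lower density.
\item Theorem~\ref{thm:main}, our main result, also assumes only KL support. It shows that an inconsistent prior has what we call a \emph{Barron component}: sets of mass $e^{-o(n)}$, far from $f_\star$, on which the prior averages to $f_\star$ and makes $f(X_1),\dots,f(X_n)$ independent up to factors $e^{o(n)}$. In a $\beta$-bounded model, it follows that every pattern of high and low values on a fixed fraction of the sample has prior mass at least $c^n$ (Corollary~\ref{cor:shatter}). For bounded log-density ratios, \eqref{eq:bw} becomes one point of a full large deviation principle, and $\gamma$ is identified as a limit of averages of $\kl(f,f_\star)$ (Corollary~\ref{cor:ldp}).
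\item Theorem~\ref{thm:converse} is a converse. If log-density ratios are bounded and $f_\star$ is not an atom, a Barron component exists exactly when some bounded, positive reweighting of the prior is inconsistent.
\end{enumerate}
These conditions, stringent as they are, can be met without atoms or discontinuous densities. \citet{bw} ask whether the model $f_\theta(x)\propto1+\cos(\theta x)$ of \citet{bfw} admits an inconsistent prior with full KL support, and they expect continuous, eventually decreasing priors to be safe. Theorem~\ref{thm:cosine} gives a family of analytic, decreasing priors in which consistency is lost at an explicit tail exponent.

The link between inconsistency and densities that track the data goes back to \citet{wlp}. \citet{bfw} and \citet{bw-weak} show that weak convergence without strong convergence requires increasingly many oscillations, and \citet{bw-mix} prove consistency for Gaussian mixtures by excluding large likelihood ratios. Those results concern individual densities, whereas Theorem~\ref{thm:main} describes the joint prior law of the values $f(X_i)$. Exponential consistency has been characterized by \citet{barron}, in terms of tests and sieves, and by \citet{xr}. Corollary~\ref{cor:shatter} is a Bayesian counterpart of the theorem of \citet{talagrand} that failure of the Glivenko--Cantelli property is witnessed by shattering. Our proof uses the energy increment method behind Szemer\'edi's regularity lemma. See \citet{bco} and \citet{austin} for related decompositions of probability measures.

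Section~\ref{sec:setup} fixes notation. Section~\ref{sec:barron} presents the examples and extracts from them the definition of a Barron component. Section~\ref{sec:necessary} contains the general theorems, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Formal setup and preliminary results}\label{sec:setup}

Let $\FF$ be a measurable family of probability densities with respect to a $\sigma$-finite measure $\lambda$ on a separable metric space $\XX$, with $(f,x)\mapsto f(x)$ jointly measurable. We write $F$ for the law with density $f$. The observations $X_1,X_2,\dots$ are iid from $F_\star$, and $\PP$ and $\EE$ refer to their law. Given a prior $\Pi$, put
\[
 r_f=\frac f{f_\star},\qquad R_n(f)=\prod_{i=1}^nr_f(X_i),\qquad
 \ell_n(f)=\frac{\ln R_n(f)}n,\qquad Z_n(A)=\int_AR_n\,\dd\Pi .
\]
With $Z_n=Z_n(\FF)$, the posterior is $\Pi(A\mid X_{1:n})=Z_n(A)/Z_n$. We write $\Pi_A$ for the prior conditioned on $A$. Throughout, $f_\star$ is assumed to be in the \emph{KL support} of $\Pi$: for all $\delta>0$, $\Pi(f:\kl(f_\star,f)<\delta)>0$, where $\kl(f,g)=\int f\ln(f/g)\,\dd\lambda$.

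Let $d_h^2(f,g)=\int(\sqrt f-\sqrt g)^2\,\dd\lambda$, and for $0<\varepsilon<\sqrt2$ set
\[
 D_\varepsilon=\{f\in\FF:d_h(f,f_\star)\ge\varepsilon\},\qquad
 \gamma_\varepsilon=-2\ln(1-\varepsilon^2/2).
\]
The posterior is \emph{inconsistent at distance $\varepsilon$} if it is not true that $\Pi(D_\varepsilon\mid X_{1:n})\to0$ almost surely. Hellinger inconsistency means that this happens for some $\varepsilon$. By convention, every model is $\infty$-bounded. The upper and lower densities of $N\subseteq\NN$ are the upper and lower limits of $|N\cap[1,n]|/n$.

Two elementary facts will be used repeatedly. First, if $Y_n\ge0$ and $\EE Y_n\le c_n$, then $Y_n\le n^2c_n$ eventually, almost surely, by Markov's inequality and the Borel--Cantelli lemma. We call this the \emph{first moment bound}. Second, if a set $A\subseteq\FF$ is determined by $X_{1:m}$, then $(Z_n(A))_{n\ge m}$ is a nonnegative supermartingale, because $\int r_f\,\dd F_\star\le1$.

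\begin{lemma}\label{lem:basic}
Almost surely, $e^{-\tau n}\le Z_n\le n^2$ eventually, for every $\tau>0$. For every $g<\gamma_\varepsilon$, the sequence $Z_n(D_\varepsilon\cap\{\ell_n\le g\})$ almost surely decays exponentially.
\end{lemma}

\begin{proof}
The lower bound is Lemma 4 of \citet{bsw}. The other claims follow from the first moment bound. For the last one we use, as in \citet{wh},
\[
 \EE\big[R_n(f)1\{\ell_n(f)\le g\}\big]\le e^{gn/2}\,\EE R_n^{1/2}(f)\le e^{-(\gamma_\varepsilon-g)n/2},
 \qquad f\in D_\varepsilon.\qedhere
\]
\end{proof}

Our theorems use only the following consequence of inconsistency.

\begin{definition}
Let $\beta\in(0,\infty]$. The prior is \emph{$(\varepsilon,\beta)$-persistent} if, almost surely,
\[
 \limsup_{n\to\infty}n^{-1}\ln Z_n(D_\varepsilon\cap\{\ell_n\le\beta\})=0.
\]
\end{definition}

By Lemma~\ref{lem:basic}, $(\varepsilon,\infty)$-persistence says that $\Pi(D_\varepsilon\mid X_{1:n})$ does not decay exponentially.

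\begin{lemma}\label{lem:persistent}
If the posterior is inconsistent at distance $\varepsilon$ and the model is $\beta$-bounded, with $\beta\in(0,\infty]$, then the prior is $(\varepsilon,\beta)$-persistent.
\end{lemma}

\begin{proof}
With positive probability, the posterior mass of $D_\varepsilon\cap\{\ell_n\le\beta\}$ has a positive upper limit. By Lemma~\ref{lem:basic}, the event in the definition then has positive probability. It is invariant under finite permutations of the data, so the Hewitt--Savage law applies.
\end{proof}

\section{Barron's counterexample and its relatives}\label{sec:barron}

We use a product version of Barron's construction, in which the mechanism is easy to see. Let $f_\star$ be uniform on $[0,1)$. Split this interval into $M$ equal blocks and each block into $h\ge2$ equal cells. Select one cell in each block, uniformly and independently. Let $\rho_{h,M}$ be the law of the density that equals $h$ on the selected cells and $0$ elsewhere. These step densities lie in $D_{\varepsilon_0}$, where $\varepsilon_0^2=2-\sqrt2$ and $\gamma_{\varepsilon_0}=\ln2$.

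If $X_1,\dots,X_n$ fall in distinct blocks, then under $\rho_{h,M}$ the values $f(X_1),\dots,f(X_n)$ are independent with mean one. Hence $\int R_n\,\dd\rho_{h,M}=1$. The step densities jointly explain the data as well as $f_\star$ does, although each is far from it.

The next definition is an asymptotic form of these properties, for a general sample space. Let $\mathcal W$ be the class of $w:[0,\infty)\to(0,\infty)$ such that $\ln w$ is a uniform limit of linear combinations of indicators $1_{[q,\infty)}$ with rational $q\ge0$. It contains every positive continuous function on $[0,\infty]$. For a probability measure $\rho$ on $\FF$, write $\bar w(\rho,x)=\int w(r_f(x))\,\rho(\dd f)$.

\begin{definition}\label{def:component}
A \emph{Barron component at distance $\varepsilon$} consists of a nonrandom infinite set $N\subseteq\NN$ and nonrandom sets $A_n\subseteq D_\varepsilon$, $n\in N$, with the following properties as $n\to\infty$ in $N$.
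\begin{itemize}
\item[\rm(B1)] \emph{Mass:} $\Pi(A_n)=e^{-o(n)}$.
\item[\rm(B2)] \emph{Averaging:} $\int f^{\otimes d}\,\Pi_{A_n}(\dd f)\to f_\star^{\otimes d}$ in $L^1(\lambda^d)$, for every $d\in\NN$.
\item[\rm(B3)] \emph{Independence:} almost surely, for every finite $W\subset\mathcal W$,
\[
 \max_{w_1,\dots,w_n\in W}\Bigg|\ln\int\prod_{i=1}^nw_i(r_f(X_i))\,\Pi_{A_n}(\dd f)
 -\sum_{i=1}^n\ln\bar w_i(\Pi_{A_n},X_i)\Bigg|=o(n).
\]
\end{itemize}
The component is \emph{tight} if $\lim_{u\to\infty}\limsup_{n\in N}\sup_{f\in A_n}\int(f-uf_\star)^+\,\dd\lambda=0$.
\end{definition}

The weights in (B3) may be chosen after seeing the data, so (B3) imposes exponentially many constraints at each sample size. Tightness says that no mass escapes into spikes of diverging height.

\subsection{Inconsistency}

As in Barron's example, let $\Pi_0(\dd\theta)\propto e^{-1/\theta}\dd\theta$ be a prior on the family $\FF_0$ of densities $g_\theta(x)=\exp\{-\theta+\sqrt{2\theta}\,\Phi^{-1}(x)\}$, $0\le\theta\le1$, where $\Phi$ is the standard normal distribution function. Since $\kl(f_\star,g_\theta)=\theta$, every prior
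\[
 \Pi=\tfrac12\Pi_0+\tfrac12\sum_{j\ge1}p_j\,\rho_{h_j,M_j}
\]
has $f_\star$ in its KL support. Two choices show how far \eqref{eq:bw} can be extended.

\begin{proposition}\label{prop:examples}
There are priors of this form, inconsistent at distance $\varepsilon_0$, with each of the following behaviors.
\begin{itemize}
\item[\rm(i)] For all $0<\alpha<\beta<\infty$, the set $\{\alpha\le\ell_n\le\beta\}$ is eventually empty, almost surely. In particular, \eqref{eq:bw} fails for every finite $\gamma>0$.
\item[\rm(ii)] The model is $\ln2$-bounded, and there is a set of sample sizes of upper density one along which $Z_n(\ell_n\ge\alpha)$ almost surely decays exponentially, for every $\alpha>0$.
\end{itemize}
\end{proposition}

\begin{proof}
With $S_n=\sum_{i\le n}\Phi^{-1}(X_i)$ we have $\ln R_n(g_\theta)\le S_n^2/n-n\theta/2$. Almost surely $S_n^2/n=O(\ln\ln n)$, and $n\theta/2+1/\theta\ge\sqrt{2n}$. Therefore $\sup_{\FF_0}\ell_n\to0$, and $Z_n(\FF_0)\le e^{-\sqrt n}$ eventually.

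For (i), take $h_j=j+1$, $M_j=2^j$ and $p_j=1/(j(j+1))$. Two of the first $n$ observations share one of $M_n$ blocks with probability at most $n^22^{-n}$. Thus $Z_n(D_{\varepsilon_0})\ge p_n/2$ eventually, which gives inconsistency. A step density of height $h$ has $\ell_n\in\{-\infty,\ln h\}$. Only finitely many have $\ln h\le\beta$, and each of them eventually vanishes at an observation.

For (ii), take $h_j=2$, $n_1=2$, $M_j=n_j^4$, $n_{j+1}=\lceil e^{2jM_j}\rceil$ and $p_j\propto1/n_j$. The model is $\ln 2$-bounded. The same collision bound gives $Z_{n_j}(D_{\varepsilon_0})\ge p_j/2$ eventually, and hence inconsistency. There are at most $2^{M_j+1}$ step densities with index at most $j$. The probability that one of them has positive likelihood at time $2M_j$ is at most $2^{1-M_j}$, which is summable. So for large $j$ and $2M_j\le n\le jM_j$,
\[
 Z_n(\ell_n\ge\alpha)\le2^n\sum_{i>j}p_i=O(2^ne^{-2n}).\qedhere
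\]
\end{proof}

\subsection{A smooth one-parameter counterexample}

The independent choices in Barron's prior can be supplied by a single large real parameter. Consider, for $x\in[0,1]$, $\theta\ge0$ and a fixed $s>0$,
\[
 f_\theta(x)=\frac{1+\cos(\theta x)}{1+\theta^{-1}\sin\theta},\qquad
 \pi_s(\theta)=\frac{s}{(e+\theta)\ln^{1+s}(e+\theta)},
\]
with $f_\star=f_0\equiv1$. The prior density $\pi_s$ is analytic and decreasing, with tail $\Pi(\theta>T)=\ln^{-s}(e+T)$. Since $\ln(1+\cos)$ is locally integrable, $\theta\mapsto\ln f_\theta$ is continuous into $L^1[0,1]$. Hence every $f_\theta$ is in the KL support.

\begin{theorem}\label{thm:cosine}
For every sufficiently small $\theta_0>0$, almost surely,
\[
 \frac{\Pi(\theta>\theta_0\mid X_{1:n})}{\Pi(\theta\le\theta_0\mid X_{1:n})}=n^{1/4-s+o(1)}.
\]
If $s<1/4$, then $\Pi(D_\varepsilon\mid X_{1:n})\to1$ almost surely for some $\varepsilon>0$. If $s>1/4$, the posterior is Hellinger consistent at $f_0$.
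\end{theorem}

\begin{proof}
\emph{Small parameters.} Uniformly in $x$, $\ln f_\theta=\theta^2\varphi+\theta^4\psi+O(\theta^6)$, where $\varphi(x)=1/12-x^2/4$ and $\psi$ is bounded. Since $\int f_\theta=1$, we have $\int\varphi=0$ and $\int\psi=-\frac12\int\varphi^2<0$. Put $S_n=\sum_{i\le n}\varphi(X_i)$. By the strong law, for small $\theta_0$ there are $c_1,c_2>0$ such that eventually
\[
 -c_2n\theta^4\le\ln R_n(f_\theta)-\theta^2S_n\le-c_1n\theta^4,\qquad0\le\theta\le\theta_0.
\]
Also $|\theta^2S_n|\le c_1n\theta^4/2+S_n^2/(2c_1n)$, and $S_n^2/n=O(\ln\ln n)$. Integration gives $Z_n(\theta\le\theta_0)=n^{-1/4+o(1)}$.

\emph{Large parameters, lower bound.} Writing $|\sigma|=\sum_i|\sigma_i|$, we have
\[
 \prod_{i=1}^n(1+\cos(\theta X_i))=\sum_{\sigma\in\{-1,0,1\}^n}2^{-|\sigma|}\cos(\theta\,\sigma\cdot X_{1:n}),
\]
and the coefficients sum to $2^n$. For $\sigma\ne0$, the variable $\sigma\cdot X_{1:n}$ has a density bounded by one. So all these variables have modulus at least $4^{-n}$, except with the summable probability $2(3/4)^n$. As $\pi_s$ decreases,
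\begin{equation}\label{eq:osc}
 \Big|\int_T^\infty\cos(u\theta)\pi_s(\theta)\,\dd\theta\Big|\le\frac{2\pi_s(T)}{|u|}\le\frac2{T|u|}.
\end{equation}
Take $T=16^n$. For $\theta>T$ we have $(1+\theta^{-1}\sin\theta)^n\le2$. Therefore, eventually,
\[
 Z_n(\theta>\theta_0)\ge\tfrac12\big(\ln^{-s}(e+16^n)-2^{1-n}\big)=n^{-s+o(1)}.
\]

\emph{Large parameters, upper bound.} The affinity $\int\sqrt{f_\theta}$ is continuous in $\theta$, is less than one for $\theta>0$, and tends to $2\sqrt2/\pi<1$. So its supremum $\varrho$ over $\theta\ge\theta_0$ is less than one. Moreover, $f_\theta(x)$ is $L$-Lipschitz in $\theta$ for an absolute constant $L$. For any interval $I\subset[\theta_0,\infty)$ of a small fixed length $\eta$, it follows that
\[
 \EE\sup_{\theta\in I}R_n^{1/2}(f_\theta)\le(\varrho+\sqrt{L\eta})^n\le e^{-2cn}
\]
for some $c>0$. Summing over $O(e^{cn})$ intervals and using the first moment bound shows that $Z_n(\theta_0<\theta\le e^{cn})$ decays exponentially. By the maximal inequality for nonnegative supermartingales and the Borel--Cantelli lemma, for all large $l$,
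\[
 \sup_nZ_n(\theta>e^{c2^l})\le l^2\,\Pi(\theta>e^{c2^l}).
\]
Choosing $2^l\le n<2^{l+1}$ gives $Z_n(\theta>e^{cn})=O(n^{-s}\ln^2n)$.

This proves the formula for the odds. The last two claims follow because $\varrho<1$ and $d_h(f_\theta,f_0)\to0$ as $\theta\to0$.
\end{proof}

Taking $u=x$ in \eqref{eq:osc} also shows that the prior predictive density given $\theta>T$ tends to the uniform density in $L^1$ as $T\to\infty$. Thus a decreasing prior can average out the oscillations in the limit.

\section{A sharp necessary condition for Hellinger inconsistency}\label{sec:necessary}

We return to the general setting. By Lemma~\ref{lem:persistent}, Theorems~\ref{thm:level} and \ref{thm:main} below apply with $\beta=\infty$ to every prior that is inconsistent at distance $\varepsilon$. They apply with finite $\beta$ when the model is also $\beta$-bounded.

\subsection{The mass of one level set}

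\begin{theorem}\label{thm:level}
Let the prior be $(\varepsilon,\beta)$-persistent, with $\beta\in(0,\infty]$. There is a nonrandom $\gamma\in[\gamma_\varepsilon,\beta]$ with the following property. Almost surely, there are a set $N$ of upper density one and integers $t_n$ such that, as $n\to\infty$ in $N$,
\begin{equation}\label{eq:level}
 \frac{t_n}n\to\gamma
 \qquad\text{and}\qquad
 -\frac1{t_n}\ln\Pi\big(f\in D_\varepsilon:t_n\le\ln R_n(f)<t_n+1\big)\to1.
\end{equation}
\end{theorem}

For finite $\gamma$ this implies \eqref{eq:bw}, since eventually $\Pi(\ell_n\ge\gamma-\chi)\le n^2e^{-n(\gamma-\chi)}$. In Proposition~\ref{prop:examples}(i), only $\gamma=\infty$ is possible. In Proposition~\ref{prop:examples}(ii), $\gamma=\gamma_{\varepsilon_0}=\beta$, and $N$ must have lower density zero.

The proof carries information from one bad sample size back to a long range of earlier ones. The difficulty is that a few very large terms may make $\ell_m(f)$ vary with $m$. The following lemma finds a range where it is nearly constant, with no bound on the positive terms.

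\begin{lemma}\label{lem:means}
Let $k\ge2$ be an integer, $\delta=1/k$ and $b>0$. There is a finite set $\mathcal Q\subset\NN$ with the following property. Suppose that $a\in\NN$, that $ka\max\mathcal Q\le n$, and that $y_1,\dots,y_n\in\RR$ satisfy $n^{-1}\sum_i(y_i+b)^-\le\delta^2$. Let $\bar y_m$ be the mean of the first $m$ terms after a uniformly random reordering. Then there are $q\in\mathcal Q$ and $g\in\delta\mathbb Z\cap[-b-1,k]$, both symmetric Borel functions of the $y_i$, such that $g\le\bar y_n+\delta$ and, with probability at least $1-2\delta$,
\[
 |(\bar y_m\wedge k)-g|\le3\delta\qquad\text{for all }qa\le m\le kqa.
\]
\end{lemma}

\begin{proof}
The running means of randomly reordered numbers $x_i\ge0$ form a reverse martingale. Doob's inequalities give
\begin{equation}\label{eq:doob}
 \Pr\Big(\max_m\bar x_m>t\Big)\le\frac{\bar x_n}t,\qquad
 \Pr\Big(\max_{m\ge m_0}|\bar x_m-\bar x_n|>t\Big)\le\frac{n^{-1}\sum_ix_i^2}{m_0t^2}.
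\end{equation}
Put $z_i=(y_i+b)^+$ and $C=k+b$. By the first inequality, with probability at least $1-\delta$ we have $0\le\bar z_m-b-\bar y_m\le\delta$ for all $m$.

Let $K$ and $S>C+2$ be large integers, and set
\[
 u_s=aK^{2s},\qquad T_s=n^{-1}\sum_i(z_i\wedge u_s),\qquad\mathcal Q=\{K^{2s+1}:0\le s<S\}.
\]
The sequence $T_s\wedge(C+2)$ is nondecreasing. Let $s<S$ be the first index at which its next increment is at most $(C+2)/S$, and take $q=K^{2s+1}$. By \eqref{eq:doob}, the running means of $z_i\wedge u_s$ stay within $t$ of $T_s$ for all $m\ge qa$, except with probability $T_s/(Kt^2)$.

If $T_s\ge C+1$, take $t=T_s-C$. Then $\bar z_m\ge C$ for all $m\ge qa$, except with probability $(C+1)/K$.

If $T_s<C+1$, then $T_{s+1}-T_s\le(C+2)/S$, and we take $t=\delta/2$. One of the first $kqa$ terms $z_i$ exceeds $u_{s+1}$ with probability at most $kqaT_{s+1}/u_{s+1}\le k(C+2)/K$. Some running mean of $(z_i\wedge u_{s+1})-(z_i\wedge u_s)$ exceeds $\delta/2$ with probability at most $2(C+2)/(S\delta)$. Outside these three events, $|\bar z_m-T_s|\le\delta$ for $qa\le m\le kqa$.

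Choose $K$ and $S$ large in terms of $k$ and $b$. In both cases, $|(\bar z_m\wedge C)-(T_s\wedge C)|\le\delta$ throughout the range, with probability at least $1-\delta$. Let $g$ be $(T_s\wedge C)-b$ rounded down to $\delta\mathbb Z$. Then $g\le\bar z_n-b\le\bar y_n+\delta^2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
\emph{Step 1: a long range at fixed precision.} Fix $k\ge5$, $\delta=1/k$ and $b=\ln(2/\delta^2)$. Take $\mathcal Q$ from Lemma~\ref{lem:means}, and put
\[
 Q=\max\mathcal Q,\qquad a=\lfloor n/(kQ)\rfloor,\qquad\tau=\delta^2/(4Q).
\]
Let $V_n(f)=n^{-1}\sum_{i\le n}(\ln r_f(X_i)+b)^-$. When $R_n(f)>0$, we have $R_n(f)e^{nV_n(f)}=\prod_i\max\{r_f(X_i),e^{-b}\}$. Hence
\[
 \EE Z_n(V_n>\delta^2)\le e^{-n\delta^2}(1+e^{-b})^n\le e^{-n\delta^2/2}.
\]
By persistence and the first moment bound, the events
\[
 B_n=\big\{Z_n(D_\varepsilon\cap\{\ell_n\le\beta,\ V_n\le\delta^2\})\ge e^{-\tau n}\big\}
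\]
almost surely occur infinitely often.

For each $f$ in the set appearing in $B_n$, apply Lemma~\ref{lem:means} to $y_i=\ln r_f(X_i)$. The resulting pair $(q,g)$ takes at most $c_k$ values, where $c_k$ does not depend on $n$. On $B_n$, the densities with some common pair $(q,g)$, with $g\le\beta+\delta$, carry $Z_n$-mass at least $e^{-\tau n}/c_k$. Neither this class nor the measure $Z_n(\cdot)$ changes when $X_{1:n}$ is reordered. By Fubini's theorem and Markov's inequality, for a fraction at least $1-4\delta$ of the orderings, the conclusion of the lemma holds on at least half of that mass.

Write $U_g=\{\ell:|(\ell\wedge k)-g|\le3\delta\}$. Let $C_n$ be the event that, for one of the $c_k$ pairs with $g\le\beta+\delta$,
\[
 Z_n(D_\varepsilon\cap\{\ell_m\in U_g\})\ge e^{-\tau n}/(2c_k)\qquad\text{for all }qa\le m\le kqa.
\]
We have shown that, for large $n$, $\PP(C_n\mid\mathcal E_n)\ge1-4\delta$ on $B_n$, where $\mathcal E_n$ is the $\sigma$-algebra of events invariant under permutations of the first $n$ coordinates. The event that $n$ is the last index in $[n_0,n_1]$ at which $B_n$ occurs belongs to $\mathcal E_n$. Summing over these disjoint events gives
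\[
 \PP\Big(\bigcup_{n=n_0}^{n_1}C_n\Big)\ge(1-4\delta)\,\PP\Big(\bigcup_{n=n_0}^{n_1}B_n\Big).
\]
Thus $\PP(C_n\text{ i.o.})\ge1-4/k$.

The set $A=D_\varepsilon\cap\{\ell_m\in U_g\}$ is determined by $X_{1:m}$, so $\PP(Z_n(A)>n^3Z_m(A))\le n^{-3}$ for $m\le n$. These probabilities are summable over $g$, $m$ and $n$. Hence, almost surely, for every large $n$ at which $C_n$ occurs,
\begin{equation}\label{eq:block}
 Z_m(D_\varepsilon\cap\{\ell_m\in U_g\})\ge e^{-2\tau n}\ge e^{-m/k}\qquad\text{for all }qa\le m\le kqa.
\end{equation}

\emph{Step 2: choice of $\gamma$.} Since $1-4/k\to1$, almost surely there are infinitely many $k$ for which \eqref{eq:block} holds on arbitrarily late ranges, with one value $g=g_k\le\beta+1/k$. Let $\gamma\in[-\infty,\beta]$ be a limit point of these $g_k$. Every neighborhood $U$ of $\gamma$ in $[-\infty,\infty]$ contains $U_{g_k}$ for infinitely many such $k$. Therefore, for all $\eta>0$,
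\[
 N(U,\eta)=\{m:Z_m(D_\varepsilon\cap\{\ell_m\in U\})\ge e^{-\eta m}\}
\]
has upper density one. For $U$ in a countable base and rational $\eta$, the event that $N(U,\eta)$ has upper density one has probability zero or one, by the Hewitt--Savage law. So the set of $\gamma$ with this property is almost surely a fixed set, and we may take $\gamma$ nonrandom. Lemma~\ref{lem:basic} gives $\gamma\ge\gamma_\varepsilon$.

\emph{Step 3: level sets of width one.} Let $U^{(j)}$ be neighborhoods shrinking to $\gamma$. Choose $m_0=0<m_1<m_2<\cdots$ so that $N(U^{(j)},1/j)\cap(m_{j-1},m_j]$ has at least $(1-1/j)m_j$ elements. The union $N$ of these sets has upper density one. Let $H_n(t)=\{f\in D_\varepsilon:t\le\ln R_n(f)<t+1\}$. Since $\gamma>0$ and $\sum_{t\ge1}(2t^2)^{-1}<1$, for large $n\in N\cap(m_{j-1},m_j]$ there is an integer $t_n\ge1$ such that $[t_n,t_n+1)$ meets $nU^{(j)}$ and $Z_n(H_n(t_n))\ge e^{-n/j}/(2t_n^2)$. Then $t_n/n\to\gamma$, and eventually
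\[
 e^{-t_n-1-n/j}/(2t_n^2)\le\Pi(H_n(t_n))\le n^2e^{-t_n}.
\]
Taking logarithms gives \eqref{eq:level}.
\end{proof}

\subsection{Barron components}

We now state the main theorem. It shows that the features isolated in Definition~\ref{def:component} are shared by all inconsistent priors.

\begin{theorem}\label{thm:main}
If the posterior is inconsistent at distance $\varepsilon$, then the prior has a Barron component at distance $\varepsilon$, indexed by a set $N$ of upper density one. More generally, this holds for every $(\varepsilon,\beta)$-persistent prior, and the component can be chosen tight if $\beta<\infty$. The set $N$ can be taken to be a disjoint union of integer intervals $[a_k,ka_k]$, $k\ge2$, on each of which $A_n$ is constant.
\end{theorem}

The idea is to find a set on which no moderate reweighting of the prior appreciably changes the law of $r_f(x)$ at a typical point $x$. Weighting by the values at earlier observations is such a reweighting, and this yields independence. The set comes from the next lemma. For a measurable map $v$ from $\FF$ into the unit ball of a separable Hilbert space, write $\bar v(\rho)=\int v\,\dd\rho$ and $\bar v(A)=\bar v(\Pi_A)$.

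\begin{lemma}\label{lem:regular}
Let $\eta\in(0,1)$ and $J=\lceil4/\eta^2\rceil$. Let $p_0,\dots,p_{J+1}>0$ satisfy $p_{j+1}\le\eta^2p_j/4$. If $\Pi(G)\ge p_0$, there are $j\le J$ and $A\subseteq G$, with $\Pi(A)\ge p_j/2$, such that
\[
 \|\bar v(\rho)-\bar v(A)\|\le4\eta
\]
for every probability measure $\rho$ on $A$ with $\rho\le(\eta/p_{j+1})\Pi$.
\end{lemma}

\begin{proof}
Start from $G_0=G$, and suppose that $\Pi(G_j)\ge p_j$. Remove from $G_j$, one at a time, disjoint sets $B$ with $\Pi(B)\ge p_{j+1}$ and $\|\bar v(B)-\bar v(G_j)\|>\eta$, until no such set is left. This takes finitely many steps. Call the remainder $A$, and stop if $\Pi(A)\ge\Pi(G_j)/2$.

Otherwise, consider the partition of $G_j$ into $A$ and the removed sets. By the variance identity, the $\Pi_{G_j}$-weighted average of $\|\bar v\|^2$ over its parts is at least $\|\bar v(G_j)\|^2+\eta^2/2$. Only $A$ can have mass below $p_{j+1}$, and in that case it contributes at most $\eta^2/4$. So some part $G_{j+1}$ satisfies
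\[
 \Pi(G_{j+1})\ge p_{j+1},\qquad\|\bar v(G_{j+1})\|^2\ge\|\bar v(G_j)\|^2+\eta^2/4.
\]
Since $\|\bar v\|\le1$, we stop at some $j\le J$.

At that stage $\Pi(A)\ge p_j/2\ge p_{j+1}$. Every $B\subseteq A$ of mass at least $p_{j+1}$, including $A$, has $\bar v(B)$ within $\eta$ of $\bar v(G_j)$. Hence $\|\bar v(B)-\bar v(A)\|\le2\eta$ for all such $B$. For a unit vector $u$, the set $\{f\in A:\langle v(f)-\bar v(A),u\rangle>2\eta\}$ therefore has prior mass below $p_{j+1}$, and so $\rho$-mass at most $\eta$. This gives $\langle\bar v(\rho)-\bar v(A),u\rangle\le2\eta+2\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:persistent}, it suffices to treat an $(\varepsilon,\beta)$-persistent prior. Choose a sequence in $\mathcal W$ whose logarithms are uniformly dense in $\{\ln w:w\in\mathcal W\}$. Fix $k\ge2$, let $W_k$ consist of its first $k$ terms, and let $M\ge1$ bound $|\ln w|$ for $w\in W_k$. Choose $\eta\in(0,1)$ so small that
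\[
 \kappa:=16k^3e^{4M}\eta^2\qquad\text{satisfies}\qquad2k\,\kappa^{1/(kM)}\le e^{-1}.
\]
Put $J=\lceil4/\eta^2\rceil$, $\zeta=1/(36Mk^3)$ and $\tau_j=\zeta^{J+2-j}$ for $0\le j\le J+1$. Thus $\tau_j\le\zeta\le1/k$ and $\tau_{j+1}=\tau_j/\zeta$. None of these constants depends on $n$.

\emph{Step 1: a set with enough prior mass.} Define $q_n(f)=\EE[R_n(f)1\{Z_n\le n^2\}]$. Let $G_n$ be the nonrandom set of $f\in D_\varepsilon$ such that $q_n(f)\ge e^{-\tau_0n}$ and
\begin{equation}\label{eq:renyi}
 \int r_f^{1-1/l}\,\dd F_\star\ge e^{-(\beta+1)/l},\qquad l=2,\dots,k.
\end{equation}
Condition \eqref{eq:renyi} is void if $\beta=\infty$. If it fails for some $l$, then
\[
 \EE[R_n(f)1\{\ell_n(f)\le\beta\}]\le e^{\beta n/l}\,\EE R_n^{1-1/l}(f)\le e^{-n/l}\le e^{-\tau_0n}.
\]
Consequently,
\[
 \EE\big[Z_n(D_\varepsilon\cap\{\ell_n\le\beta\})1\{Z_n\le n^2\}\big]\le\Pi(G_n)+e^{-\tau_0n}.
\]
If $\Pi(G_n)<e^{-\tau_0n}$ for all large $n$, the first moment bound and Lemma~\ref{lem:basic} contradict persistence. So we may fix an arbitrarily large $n$ with $\Pi(G_n)\ge e^{-\tau_0n}$.

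Apply Lemma~\ref{lem:regular} to $G_n$, with $p_j=e^{-\tau_jn}$ and
\[
 v(f)=k^{-1/2}e^{-M}\,(w\circ r_f)_{w\in W_k}\in L^2(F_\star;\RR^k).
\]
We obtain $j\le J$ and $A\subseteq G_n$. Set $a=\lceil2k\tau_jn\rceil$. For $n$ large,
\begin{equation}\label{eq:mass}
 \Pi(A)\ge e^{-\tau_jn}/2\ge e^{-m/k}\qquad\text{for all }m\ge a.
\end{equation}

\emph{Step 2: averaging.} We use an entropy argument as in \citet{csiszar}. Suppose that an exchangeable law $P'$ on $\XX^n$ satisfies $P'\le e^{cn}P^n$, where $n\ge k$. Relative entropy with respect to a product measure is superadditive over disjoint blocks of coordinates. So the law of $k$ coordinates under $P'$ has relative entropy at most $cn/\lfloor n/k\rfloor\le2kc$ with respect to $P^k$. By Pinsker's inequality, their $L^1$ distance is at most $2\sqrt{kc}$.

For $f\in A$, let $P_f$ be the law with density $R_n(f)1\{Z_n\le n^2\}/q_n(f)$ with respect to $F_\star^n$. It is exchangeable, and for large $n$,
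\[
 P_f\le e^{\zeta n}F^n,\qquad
 \int P_f\,\Pi_A(\dd f)\le2n^2e^{(\tau_0+\tau_j)n}F_\star^n\le e^{3\zeta n}F_\star^n.
\]
Apply the preceding estimate to each $P_f$ and to their mixture. The triangle inequality gives
\begin{equation}\label{eq:average}
 \Big\|\int f^{\otimes k}\,\Pi_A(\dd f)-f_\star^{\otimes k}\Big\|_1\le2(1+\sqrt3)\sqrt{k\zeta}\le1/k.
\end{equation}

\emph{Step 3: independence.} Fix $m\in[a,ka]$ and $w_1,\dots,w_m\in W_k$. Define probability measures
\[
 \rho_i(\dd f)\propto\prod_{l\le i}w_l(r_f(X_l))\,\Pi_A(\dd f),\qquad0\le i\le m.
\]
Telescoping the normalizing constants gives
\begin{equation}\label{eq:telescope}
 \ln\int\prod_{i=1}^mw_i(r_f(X_i))\,\Pi_A(\dd f)-\sum_{i=1}^m\ln\bar w_i(\Pi_A,X_i)=\sum_{i=1}^m\Delta_i,
 \qquad\Delta_i=\ln\frac{\bar w_i(\rho_{i-1},X_i)}{\bar w_i(\Pi_A,X_i)}.
\end{equation}
Always $|\Delta_i|\le2M$. Since $4Mk^2+1<1/\zeta$, for large $n$ and every value of the data,
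\[
 \rho_{i-1}\le2e^{2Mka+\tau_jn}\,\Pi\le\eta e^{\tau_{j+1}n}\,\Pi.
\]
Lemma~\ref{lem:regular} therefore yields
\[
 \int\big(\bar w_i(\rho_{i-1},x)-\bar w_i(\Pi_A,x)\big)^2F_\star(\dd x)\le16ke^{2M}\eta^2.
\]
The logarithm is $e^M$-Lipschitz on $[e^{-M},e^M]$, and $X_i$ is independent of $\rho_{i-1}$. By Chebyshev's inequality,
\[
 \PP(|\Delta_i|>1/k\mid X_{1:i-1})\le\kappa.
\]
By successive conditioning, the probability that $|\Delta_i|>1/k$ for all $i$ in a given set $I$ is at most $\kappa^{|I|}$. So there are fewer than $m/(kM)$ such indices, except with probability $2^m\kappa^{m/(kM)}$. When there are fewer, $\sum_i|\Delta_i|\le3m/k$. A union bound over the $k^m$ choices of weights now gives
\begin{equation}\label{eq:independent}
 \PP\Big(\max_{w_1,\dots,w_m\in W_k}\Big|\sum_{i=1}^m\Delta_i\Big|>\frac{3m}k\Big)
 \le\big(2k\,\kappa^{1/(kM)}\big)^m\le e^{-m}.
\end{equation}

\emph{Step 4: assembling the component.} Carry out this construction for $k=2,3,\dots$, each time with $n$ so large that the resulting interval $[a_k,ka_k]$ lies beyond the previous one. Let $N$ be the union of these intervals, which has upper density one. For $m$ in the interval with index $k$, let $A_m$ be the set $A$ of stage $k$. Then \eqref{eq:mass} gives (B1), and \eqref{eq:average} gives (B2) by taking marginals. By \eqref{eq:independent} and the Borel--Cantelli lemma, (B3) holds almost surely for all the sets $W_k$. Changing each $\ln w_i$ uniformly by at most $\delta$ changes \eqref{eq:telescope} by at most $2\delta m$. Hence (B3) holds for all finite $W\subset\mathcal W$.

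Finally, let $\beta<\infty$, fix $l\ge2$, and put $\alpha=1/l$. For large $m\in N$, every $f\in A_m$ satisfies \eqref{eq:renyi} with this $l$. The inequality $r^{1-\alpha}\le(r\wedge u)^{1-\alpha}+u^{-\alpha}r$ and Jensen's inequality give
\[
 e^{-\alpha(\beta+1)}\le\Big(\int(r_f\wedge u)\,\dd F_\star\Big)^{1-\alpha}+u^{-\alpha}.
\]
Since $\int(f-uf_\star)^+\dd\lambda=1-\int(r_f\wedge u)\,\dd F_\star$, the limit in the definition of tightness is at most $1-e^{-\alpha(\beta+1)/(1-\alpha)}$. Letting $l\to\infty$ proves tightness.
\end{proof}

The first consequence is stated under the assumptions of \citet{bw}. It is not enough for the prior to contain densities that peak at the data. On a fixed fraction of the sample, it must allow every arrangement of peaks and troughs.

\begin{corollary}\label{cor:shatter}
Let the posterior be Hellinger inconsistent in a $\beta$-bounded model, with $\beta<\infty$. There are $c>0$ and a nonrandom set $N$ of upper density one with the following property. Almost surely, for all large $n\in N$, there is $S_n\subseteq\{1,\dots,n\}$ with $|S_n|\ge cn$ such that, for every $T\subseteq S_n$,
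\[
 \Pi\big(f:\ r_f(X_i)\ge1+c\text{ for all }i\in T,\ \ r_f(X_i)\le1-c\text{ for all }i\in S_n\setminus T\big)\ge c^n.
\]
\end{corollary}

\begin{proof}
Take a tight component at distance $\varepsilon$ from Theorem~\ref{thm:main}, and put $\kappa=\varepsilon^2/2$. For $u\ge1$ define
\[
 \varphi_n(x)=\int(1-r_f(x))^+\,\Pi_{A_n}(\dd f),\qquad\psi_n(x)=\int(r_f(x)\wedge u)\,\Pi_{A_n}(\dd f).
\]
For $f\in D_\varepsilon$ we have $\int(1-r_f)^+\dd F_\star=\|f-f_\star\|_1/2\ge\kappa$. As $\varphi_n\le1$, it follows that $F_\star(\varphi_n\ge\kappa/2)\ge\kappa/2$. By (B2) and tightness, we can fix $u$ so that $\int|\psi_n-1|\,\dd F_\star\le\kappa^2/16$ for large $n\in N$. Then
\[
 K_n=\{x:\varphi_n(x)\ge\kappa/2,\ |\psi_n(x)-1|\le\kappa/4\}
\]
has $F_\star(K_n)\ge\kappa/4$. For $x\in K_n$, the $\Pi_{A_n}$-mean of $((r_f(x)\wedge u)-1)^+$ equals $\psi_n(x)-1+\varphi_n(x)\ge\kappa/4$. Fix a rational $c_0\in(0,\kappa/8]$. Each of the events $r_f(x)\ge1+c_0$ (\emph{high}) and $r_f(x)<1-c_0$ (\emph{low}) then has $\Pi_{A_n}$-probability at least $p=\kappa/(8u)$. By Hoeffding's inequality, $S=\{i\le n:X_i\in K_n\}$ eventually has at least $\kappa n/5$ elements.

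Let $H$ be the binary entropy function, with natural logarithms. Choose $\delta\in(0,1/2)$ with $H(\delta)+\delta\ln2<(\kappa/5)(\ln2-H(1/3))$, and define $\xi$ by $\xi^\delta=p/2$. Consider a pattern that prescribes high or low for each $i\in S$. For $i\in S$, let $w_i$ equal $1$ on the prescribed range and $\xi$ elsewhere. For $i\notin S$, let $w_i\equiv1$. By (B3), uniformly over patterns,
\[
 \int\xi^{\#\{\text{violations by }f\}}\,\Pi_{A_n}(\dd f)\ge p^ne^{-o(n)}.
\]
Densities with more than $\delta n$ violations contribute at most $(p/2)^n$. There are at most $e^{nH(\delta)}\le2^n$ sets $E\subseteq S$ with $|E|\le\delta n$. By (B1), for large $n$ each pattern thus has such a set $E$ for which the densities that follow the pattern on $S\setminus E$ have prior mass at least $(p/3)^n$.

One set $E$ serves at least $2^{|S|}e^{-nH(\delta)}$ patterns. The number of their distinct restrictions to $S\setminus E$ is at least
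\[
 2^{|S|-\delta n}e^{-nH(\delta)}>e^{|S|H(1/3)}\ge\sum_{j\le|S|/3}\binom{|S|}j.
\]
By the Sauer--Shelah lemma \citep{sauer,shelah}, a family of binary vectors this large realizes all patterns on some set $S_n\subseteq S\setminus E$ with $|S_n|>|S|/3$. Take $c=\min\{c_0,\kappa/15,p/3\}$.
\end{proof}

The second consequence extends \eqref{eq:bw} from one level to all levels. We say that the model has \emph{bounded log-ratios} if, for some finite $C$, all $f\in\FF$ satisfy $e^{-C}f_\star\le f\le e^Cf_\star$.

\begin{corollary}\label{cor:ldp}
Let the model have bounded log-ratios, and let the posterior be inconsistent at distance $\varepsilon$. There are a Barron component, with $N$ of upper density one, and a nonrandom convex function $I:\RR\to[0,\infty]$ such that, almost surely, for every $t\in\RR$,
\[
 \lim_{\chi\downarrow0}\ \limsup_{n\in N}\ -n^{-1}\ln\Pi(f\in A_n:|\ell_n(f)-t|<\chi)=I(t),
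\]
and the same holds with $\liminf$. The limit
\[
 \gamma=\lim_{n\in N}\int\kl(f,f_\star)\,\Pi_{A_n}(\dd f)\ge\gamma_\varepsilon
\]
exists, and $I$ is finite on $[-\gamma_\varepsilon,\gamma]$. Moreover $I(t)\ge t$, with equality exactly at $t=\gamma$.
\end{corollary}

\begin{proof}
For $\alpha\in\RR$ let
\[
 \Lambda_n(\alpha)=\int\ln\Big(\int r_f(x)^\alpha\,\Pi_{A_n}(\dd f)\Big)F_\star(\dd x).
\]
Then $\Lambda_n(0)=0$, $|\Lambda_n'|\le C$ and $0\le\Lambda_n''\le C^2$. By the Arzel\`a--Ascoli theorem, we can keep infinitely many of the intervals in Theorem~\ref{thm:main} so that $\Lambda_n\to\Lambda$ and $\Lambda_n'\to\Lambda'$ locally uniformly. The upper density is still one.

Apply (B3) with all weights equal to $r^\alpha$, with $r$ clipped to $[e^{-C},e^C]$, and apply Hoeffding's inequality to the sum appearing there. Almost surely, along $N$,
\begin{equation}\label{eq:cgf}
 n^{-1}\ln\int R_n^\alpha\,\dd\Pi_{A_n}-\Lambda_n(\alpha)\to0.
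\end{equation}
This holds first for rational $\alpha$, and then for all $\alpha$ because both terms are $C$-Lipschitz. The G\"artner--Ellis theorem \citep[Theorem 2.3.6]{dz} states that convergence of normalized cumulant generating functions to a finite, differentiable $\Lambda$ implies a large deviation principle with rate $I(t)=\sup_\alpha\{\alpha t-\Lambda(\alpha)\}$. Together with (B1), this gives the first claim.

By (B2), $\int r_f\,\dd\Pi_{A_n}\to1$ in $L^1(F_\star)$, and this function takes values in $[e^{-C},e^C]$. Hence $\Lambda(1)=0$. Differentiating $\Lambda_n$ gives
\[
 \Lambda'(1)=\lim_{n\in N}\int\kl(f,f_\star)\,\Pi_{A_n}(\dd f),\qquad
 -\Lambda'(0)=\lim_{n\in N}\int\kl(f_\star,f)\,\Pi_{A_n}(\dd f).
\]
Both divergences are at least $-2\ln\int\sqrt{ff_\star}\,\dd\lambda\ge\gamma_\varepsilon$ on $D_\varepsilon$, by Jensen's inequality. The function $I$ is finite on $[\Lambda'(0),\Lambda'(1)]$. Finally, $I(t)\ge t-\Lambda(1)=t$, with equality exactly when $\alpha=1$ is a maximizer, that is, when $t=\Lambda'(1)$.
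\end{proof}

\subsection{A converse}

Inconsistency also depends on how much mass the prior puts near $f_\star$. For instance, an atom at $f_\star$ restores consistency in Barron's example, though not exponential consistency \citep[Section 6]{cr}. For bounded log-ratios, this is the only gap between our necessary condition and a sufficient one.

\begin{theorem}\label{thm:converse}
For a model with bounded log-ratios, the following are equivalent.
\begin{itemize}
\item[\rm(a)] Condition \eqref{eq:bw} holds for some finite $\gamma>0$.
\item[\rm(b)] The prior has a Barron component at some distance $\varepsilon$.
\item[\rm(c)] The prior is $(\varepsilon,\infty)$-persistent for some $\varepsilon$.
\end{itemize}
If $\Pi(f:F=F_\star)=0$, they are also equivalent to the following.
\begin{itemize}
\item[\rm(d)] Some prior with a positive, bounded density with respect to $\Pi$ has a Hellinger inconsistent posterior.
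\end{itemize}
\end{theorem}

\begin{proof}
Since $\ell_n\le C$, Theorems~\ref{thm:level} and \ref{thm:main} with $\beta=C$ show that (c) implies (a) and (b). For any component, (B3) gives \eqref{eq:cgf} with $\alpha=1$, and (B2) gives $\Lambda_n(1)\to0$. With (B1), this yields $Z_n(A_n)=e^{o(n)}$ along $N$. So (b) implies (c).

Assume (a). For small $\chi$, we have $Z_n(\ell_n\ge\gamma/2)\ge e^{-3\chi n}$ infinitely often with positive probability, and hence almost surely. If $f\notin D_\varepsilon$, then $\int r_f^2\,\dd F_\star\le1+(1+e^{C/2})^2\varepsilon^2$. For small $\varepsilon$, such an $f$ therefore satisfies
\[
 \EE[R_n(f)1\{\ell_n(f)\ge\gamma/2\}]\le e^{-\gamma n/2}\,\EE R_n^2(f)\le e^{-\gamma n/4}.
\]
By the first moment bound, the contribution of $D_\varepsilon^c$ decays exponentially. As $\chi$ is arbitrary, (c) follows.

A prior as in (d) has $f_\star$ in its KL support and is bounded by a multiple of $\Pi$. Lemma~\ref{lem:persistent}, applied to that prior, gives (c).

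Finally, assume (c) and $\Pi(f:F=F_\star)=0$. Choose $n_1=1<n_2<\cdots$ so that, with probability at least $1-2^{-k}$, we have $Z_n(D_\varepsilon)\ge e^{-n/k}$ for some $n\in[n_k,n_{k+1})$. On that interval put $L_n=\max\{n/k,\sqrt n\}$. Then $L_n=o(n)$, and almost surely $Z_n(D_\varepsilon)\ge e^{-L_n}$ infinitely often.

Using a countable algebra that generates the Borel sets of $\XX$, partition $\{f\notin D_\varepsilon:F\ne F_\star\}$ into countably many sets $K_j$, each contained in a set $\{f:F(B_j)-F_\star(B_j)\ge c_j\}$ with $c_j>0$. Every mixture over $K_j$ is at total variation distance, and hence Hellinger distance, at least $c_j$ from $f_\star$. As in \citet{walker}, $Z_{n+1}(K_j)/Z_n(K_j)$ is the ratio of such a mixture to $f_\star$, evaluated at $X_{n+1}$. Successive conditioning gives $\EE Z_n^{1/2}(K_j)\le e^{-nc_j^2/2}$. Define $\omega_j\in(0,1]$ by
\[
 \omega_j^{1/2}=2^{-j}\min\Big\{1,\ \inf_ne^{nc_j^2/2-L_n}\Big\},
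\]
and let $Y_n=\sum_j\omega_jZ_n(K_j)$. Then $\EE Y_n^{1/2}\le e^{-L_n}$, so $Y_n\le n^4e^{-2L_n}$ eventually. Reweight $\Pi$ by $1$ on $D_\varepsilon$ and by $\omega_j$ on $K_j$, and normalize. The new posterior odds of $D_\varepsilon$ are $Z_n(D_\varepsilon)/Y_n$. They are at least $e^{\sqrt n}/n^4$ infinitely often, almost surely, which proves (d).
\end{proof}

Without bounded log-ratios, (a) does not imply (b), so Theorem~\ref{thm:main} can certify consistency where \eqref{eq:bw} cannot. Let $f_\star$ be uniform on $[0,1)$. For $j\ge2$ and each dyadic interval $B$ of length $2^{-j}$, give mass proportional to $j^{-2}2^{-j}$ to the density $1-j^{-1}+j^{-1}2^j1_B$. KL support holds. Given $\gamma>0$, take $j=\lceil\gamma n/\ln2\rceil$ and $B\ni X_1$. Almost surely, for large $n$ this interval contains none of $X_2,\dots,X_n$. The corresponding density then has $\ln R_n=\gamma n+O(\ln n)$ and prior mass $e^{-\gamma n+O(\ln n)}$. Thus \eqref{eq:bw} holds for \emph{every} $\gamma>0$. However, each $D_\varepsilon$ is finite, so $Z_n(D_\varepsilon)$ decays exponentially. The proof that (b) implies (c) needs bounded log-ratios only on $D_\varepsilon$, so there is no Barron component.

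\section{Conclusion}\label{sec:conclusion}

Under KL support alone, Hellinger inconsistency forces the level set identity of \citet{bw}, in the form \eqref{eq:level}, on a set of sample sizes of upper density one. It also forces the mechanism of Barron's example. A part of the prior with subexponentially small mass must average to the truth while taking nearly independent values at the observations. For bounded log-ratios, this mechanism characterizes the failure of exponential consistency. The cosine example shows that it can be produced by one real parameter with a smooth prior whose tail is heavy enough.

\subsection{Future work}

Our converse assumes bounded log-ratios. For densities that vanish, one observation can annihilate a likelihood, and the bounded weights in (B3) do not detect this. It would be useful to find a refinement of Definition~\ref{def:component} that is sufficient in general, including for components that are not tight. In the cosine model, the boundary case $s=1/4$ is not settled by Theorem~\ref{thm:cosine}, and it requires control of the $n^{o(1)}$ factor in the posterior odds.

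\end{document}
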